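# Distributed Coalition Auctions for Multi-robot Generalized Task Assignment with a Bounded Number of Tasks per Robot

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the multi-robot generalized assignment problem (MR-GAP), robots with individual resource budgets divide a set of tasks so as to maximize the total payoff. Luo, Chakraborty and Sycara proved that every α-approximate equilibrium of a knapsack-based auction has approximation ratio 1+α. The best published polynomial-time ratio, even for centralized algorithms, is only marginally below e/(e−1) ≈ 1.582. We consider instances in which some optimal assignment gives each robot at most L tasks. Our auction lets groups of robots bid jointly, and lets each robot put extra weight on one of its tasks. At equilibrium, the factor 1+α drops to α+1/d on the most valuable task of each robot in the optimal assignment, where the group size depends only on L and on a freely chosen integer d. For fixed L and ε, this yields a deterministic polynomial-time algorithm with ratio 2L/(L+1)+ε, which is 4/3+ε for L=2 and 3/2+ε for L=3. For L≥4, a second auction, which needs only pairs of robots, has ratio 1+1/(e−1+1/(8L)) < e/(e−1). It runs in polynomial time for fixed L and in pseudo-polynomial time otherwise. Both auctions can be run by message passing on a connected network. We do not obtain a constant improvement over e/(e−1) when L is unbounded.**

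## I. Introduction

A team of robots that delivers packages or clears debris has to decide which robot does which task. The payoff of a task, and the energy or time it takes, usually depend on the robot, and every robot has a limited budget. The multi-robot generalized assignment problem (MR-GAP) asks for an assignment of maximum total payoff within these budgets. The problem is NP-hard, and robots in the field may have no central planner. This motivates distributed algorithms with a proven approximation ratio.

Luo, Chakraborty and Sycara [1] gave such an algorithm. Each robot in turn solves a knapsack problem at the current task prices and bids for the tasks it selects. Their main theorem states that, if the knapsack subroutine has ratio $\alpha$, every equilibrium of this process has ratio $1+\alpha$. They also show that the bound is tight. The loss comes from charging each assigned task twice in the comparison with an optimal assignment: once when its holder gives it up, and once when another robot takes it.

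In this paper we remove almost all of the second charge for one task per robot, which we call the robot's *anchor*. If the holder and the taker move together, the task is charged only once. With one anchor per robot, the graph of holders and takers is sparse enough to be cut into small groups while separating few of these pairs. Since anchors are then cheaper in the analysis, the auction can give them a larger weight.

Suppose that some optimal assignment, of payoff OPT, gives each robot at most $L$ tasks. Let TOP be the part of OPT that comes from the best task of each robot. Up to an arbitrarily small additive error, we prove that every equilibrium of our auction has payoff at least

$$\frac{\mathrm{OPT}-\mathrm{TOP}}{1+\alpha}+\frac{\mathrm{TOP}}{\alpha+1/d}.$$

Here $\alpha$ is the accuracy of the joint bids, and the size of the bidding groups depends only on $L$ and $d$. The case $d=1$ is the bound of [1].

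For fixed $L$ and $\varepsilon$ we obtain ratio $2L/(L+1)+\varepsilon$ in polynomial time. Thus the best known ratio falls from about 1.582 to $4/3+\varepsilon$ for two tasks per robot, and to $3/2+\varepsilon$ for three. The latter case includes every instance in which each task uses more than a quarter of a robot's budget. For $L\ge4$ we give a pairwise auction that improves on $e/(e-1)$ by a term of order $1/L$.

These results have two limitations. The improvement vanishes as $L$ grows, so we do not improve the best constant for unrestricted MR-GAP. Also, the exponent in the running time of the first auction grows quickly with $L$ and $1/\varepsilon$.

## II. Related Work

When each robot performs one task, the problem is linear assignment, which the auction algorithm of Bertsekas [2] solves to any desired accuracy. The generalized problem is APX-hard even when no robot can hold more than three tasks [3].

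Among centralized algorithms, LP rounding gives ratio 2 [3], [4], and a sequence of knapsack computations gives $1+\alpha$ [5]. Fleischer et al. [6] obtained $e/(e-1)+\varepsilon$ from the configuration LP. Feige and Vondrák [7] lowered $e/(e-1)$ by a very small absolute constant. A recent paper on the hardness of the problem [8] still lists this as the best ratio known. We know of no better published ratio for two or three tasks per robot.

Among distributed algorithms, the closest to ours is the auction of [1]. We follow its use of prices, its notion of approximate equilibrium and its message passing scheme. The distributed branch-and-price method of [9] finds an optimal solution in finite time, without a polynomial bound.

Our analysis uses several ideas from local search.

- Exchanges along long paths or trees save an additive 1 in the ratio for weighted set packing [10], matroid intersection [11] and $k$-exchange systems [12]. Our treatment of anchors is in this spirit, and we cut the trees by the shifting technique [13].
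- Searching with a modified objective is known as non-oblivious local search [14].
- Rewarding repeated coverage of an element gives ratio $e/(e-1)$ in covering problems, as shown by Gairing [15] and by Filmus and Ward [16]. The weights in Section IV-D are a perturbation of theirs.
- Equilibria against deviations by groups, and utility design for them, are studied in [17].

What is new here is the anchor weighting with its guarantee, and the gain of order $1/L$ from pairwise moves.

## III. Problem Formulation

There are $n_r$ robots $r_1,\dots,r_{n_r}$ and $n_t$ tasks, indexed by $j$. Robot $r_i$ has budget $N_i$. Task $j$ gives it payoff $a_{ij}\ge0$ and uses $w_{ij}\ge0$ of its budget. MR-GAP is the problem of choosing task sets $J_1,\dots,J_{n_r}$ to solve

$$\max\ F(J)=\sum_i\sum_{j\in J_i}a_{ij}$$

$$\text{s.t.}\quad J_i\cap J_k=\emptyset\quad\forall i\ne k, \tag{1}$$

$$\sum_{j\in J_i}w_{ij}\le N_i\quad\forall i. \tag{2}$$

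An algorithm has *approximation ratio* $c$ if it always returns a feasible $J$ with $c\,F(J)\ge\mathrm{OPT}$.

An instance is *$L$-bounded* if it has an optimal assignment $O=(O_i)$ with $|O_i|\le L$ for all $i$. One may always take $L$ to be the largest number of tasks that fit into one robot's budget. From now on the instance is $L$-bounded, $L$ is known to the robots, and $O$ is any such optimal assignment. Define

$$\mathrm{TOP}=\sum_{i:\,O_i\neq\emptyset}\ \max_{j\in O_i}a_{ij}.$$

Since $|O_i|\le L$, we have

$$\mathrm{TOP}\ge \mathrm{OPT}/L. \tag{3}$$

A *bundle* of $r_i$ is a set of at most $L$ tasks that satisfies (2). Two robots are *rivals* if some task fits into the budgets of both. Let $A=\max\{a_{ij}:w_{ij}\le N_i\}$, which we may assume is positive. Then $A\le\mathrm{OPT}\le n_tA$.

The approximation guarantees below use only the fact that a subset of a bundle is a bundle. They therefore also hold with several resources per robot, or with any other downward-closed constraint on each robot.

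## IV. Algorithm Design and Performance Analysis

We first define anchors, joint bids and the corresponding equilibrium. We then give the auction, prove that it converges, and bound the payoff at equilibrium. The last two subsections treat larger bundles and remove the shared memory.

### A. Preliminary Concepts

Fix $\alpha\ge1$, an integer $d\ge1$ and a tolerance $\eta\ge0$. Set

$$\lambda=\frac1{1+\alpha},\qquad \mu=\frac1{\alpha+1/d},\qquad \kappa=(2d-1)\sum_{h=0}^{d-1}L^h. \tag{4}$$

Note that $\lambda\le\mu\le1$.

*Definition 1:* An *anchored bundle* of $r_i$ is a bundle in which at most one task is marked as the *anchor*. The other tasks are *ordinary*. The *score* of task $j$ in this bundle is $\mu a_{ij}$ if it is the anchor and $\lambda a_{ij}$ otherwise. We write $s_i(X)$ for the total score of an anchored bundle $X$.

An *anchored assignment* $J$ consists of pairwise disjoint anchored bundles, one per robot. The *price* $p_j$ of an assigned task is its score, and an unassigned task has price 0. Let $\Phi(J)=\sum_jp_j$. For a set $C$ of robots, let $\Phi_C(J)=\sum_{i\in C}s_i(J_i)$.

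*Definition 2:* A *coalition* is a nonempty set $C$ of at most $\kappa$ robots that is connected in the graph of rivals. A *joint bid* of $C$ is a family $X=(X_i)_{i\in C}$ of pairwise disjoint anchored bundles. Its *value* is

$$H(J,C,X)=\sum_{i\in C}s_i(X_i)-\sum_{j\in Y}p_j,$$

where $Y$ is the set of tasks in $\bigcup_{i\in C}X_i$ that are held by robots outside $C$.

To *apply* the bid, each member $i\in C$ replaces $J_i$ by $X_i$. Every other robot loses its tasks in $Y$ and keeps its remaining tasks with their marks. In particular, a robot that loses its anchor is left without one.

*Lemma 1:* Applying a joint bid gives an anchored assignment, and changes $\Phi$ by $H(J,C,X)-\Phi_C(J)$.

*Proof:* Robots outside $C$ keep subsets of their bundles, and these subsets avoid all the $X_i$. Hence (1) and (2) hold. The total score of the members changes from $\Phi_C(J)$ to $\sum_{i\in C}s_i(X_i)$. That of the other robots falls by $\sum_{j\in Y}p_j$. ■

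*Definition 3:* An anchored assignment $J$ is at *$(\alpha,\eta)$-equilibrium* if, for every coalition $C$ and every joint bid $X$ of $C$,

$$H(J,C,X)\le\alpha\,\big(\Phi_C(J)+\eta\big). \tag{5}$$

For $d=1$ we have $\kappa=1$ and $\lambda=\mu$. If also $\eta=0$ and $L=n_t$, Definition 3 is the $\alpha$-approximate equilibrium of [1].

### B. Auction-based Decentralized Algorithm Design

For now, assume that a shared memory stores the holder and price of each task, and that one coalition uses it at a time. Each coalition has a subroutine that returns a joint bid whose value is at least $1/\alpha$ times the maximum. For fixed $L$ and $d$, enumeration gives such a subroutine with $\alpha=1$.

The auction starts from the empty assignment. The coalitions run Algorithm 1 in turn, until a complete pass leaves the assignment unchanged.

**Algorithm 1** Bidding step of coalition $C$

1. Read the holders and prices, and compute $\Phi_C(J)$.
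2. Treating the tasks held by members of $C$ as free, call the subroutine to obtain a joint bid $X$.
3. If $H(J,C,X)\le\Phi_C(J)+\eta$, make no change.
4. Otherwise apply $X$. Set the price of each task in the bid to its new score, and the price of each task left unassigned to 0.

The scores serve only to guide the bidding. The final assignment is evaluated by its true payoff $F$.

### C. Performance Analysis

*Theorem 1:* Let $\varepsilon>0$ and $\eta=\varepsilon A/(\alpha n_r)$. The auction applies at most $\alpha n_rn_t/\varepsilon$ bids and stops at an $(\alpha,\eta)$-equilibrium.

*Proof:* By Lemma 1, each applied bid raises $\Phi$ by more than $\eta$. Since $0\le\Phi\le F\le n_tA$, at most $n_tA/\eta$ bids are applied. In the last pass, the bid found for each coalition $C$ has value at most $\Phi_C(J)+\eta$. No bid of $C$ has more than $\alpha$ times the value of the one found, so (5) holds. ■

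To compare an equilibrium with $O$, we will divide the robots into coalitions by means of the following lemma.

*Lemma 2:* Let $D$ be a finite directed graph, possibly with loops, with all out-degrees at most 1 and all in-degrees at most $L$. There is a random set of arcs such that each arc belongs to it with probability at most $1/d$, and deleting it always leaves weakly connected components with at most $\kappa$ vertices.

*Proof:* Treat each weakly connected component of $D$ separately. From any of its vertices, following the outgoing arcs leads to the same *core*, which is either a vertex with no outgoing arc or a directed cycle. The *depth* of a vertex is its distance to the core. We delete arcs in two ways.

(a) Choose $u$ uniformly from $\{0,\dots,d-1\}$. Delete the outgoing arc of every vertex outside the core whose depth is congruent to $u$ modulo $d$. Each arc leaving a vertex outside the core is deleted with probability $1/d$.

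(b) If the core is a cycle with $m\ge2d$ vertices, number its arcs consecutively from $0$ to $m-1$, starting at a uniformly random arc. Delete the arcs numbered $0,d,\dots,(\lfloor m/d\rfloor-1)d$. Each cycle arc is deleted with probability $\lfloor m/d\rfloor/m\le1/d$, and each remaining path has at most $2d-1$ vertices. A smaller core is left intact.

After these deletions, a component that avoids the core is a tree of height at most $d-1$, directed toward its root. A component that meets the core has at most $2d-1$ core vertices, each of which is the root of such a tree. By the bound on in-degrees, each tree has at most $\sum_{h=0}^{d-1}L^h$ vertices. ■

*Theorem 2:* In an $L$-bounded instance, every anchored assignment $J$ at $(\alpha,\eta)$-equilibrium satisfies

$$F(J)\ \ge\ \frac{\mathrm{OPT}-\mathrm{TOP}}{1+\alpha}+\frac{\mathrm{TOP}}{\alpha+1/d}-\alpha\eta n_r. \tag{6}$$

*Proof:* Write $F(J)=F_{\rm ord}+F_{\rm anc}$, where the two terms are the payoffs of the ordinary tasks and of the anchors of $J$. Then

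$$\Phi(J)=\lambda F_{\rm ord}+\mu F_{\rm anc}. \tag{7}$$

In each nonempty $O_i$, mark a task of largest payoff as the anchor. Then

$$\sum_i s_i(O_i)=\lambda(\mathrm{OPT}-\mathrm{TOP})+\mu\,\mathrm{TOP}. \tag{8}$$

Form a directed graph on the robots, with an arc from $i$ to $k$ whenever $J_i$ has an anchor and this anchor lies in $O_k$. The sets $O_k$ are disjoint, so each out-degree is at most 1. The anchors of $J$ are distinct and $|O_k|\le L$, so each in-degree is at most $L$.

Delete arcs as in Lemma 2, and let $\mathcal P$ be the resulting partition of the robots into components. Distinct robots joined by an arc are rivals, so each $C\in\mathcal P$ is a coalition. Moreover, $(O_i)_{i\in C}$ is a joint bid of $C$.

Call task $j$ *crossing* if $j\in J_i\cap O_k$ for robots $i$ and $k$ in different parts of $\mathcal P$. Sum (5) over the bids $(O_i)_{i\in C}$, $C\in\mathcal P$. The price of each crossing task is subtracted exactly once, and no other price is subtracted. Since $|\mathcal P|\le n_r$,

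$$\sum_i s_i(O_i)\ \le\ \alpha\Phi(J)+\sum_{j\text{ crossing}}p_j+\alpha\eta n_r. \tag{9}$$

There are two kinds of crossing task.

(a) The crossing tasks that are ordinary in $J$ have total price at most $\lambda F_{\rm ord}$.

(b) The anchor of $J_i$ can be crossing only if $i$ has an outgoing arc and this arc was deleted. This has probability at most $1/d$. So the crossing anchors have expected total price at most $\mu F_{\rm anc}/d$.

Taking expectations in (9), and using (7) and then (4), we obtain

$$\sum_i s_i(O_i)\le(\alpha+1)\lambda F_{\rm ord}+\Big(\alpha+\frac1d\Big)\mu F_{\rm anc}+\alpha\eta n_r=F(J)+\alpha\eta n_r.$$

Together with (8), this proves (6). ■

*Corollary 1:* For fixed $L$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, on $L$-bounded instances, finds an assignment with

$$F(J)\ \ge\ \frac{\mathrm{OPT}+\mathrm{TOP}}2-2\varepsilon\,\mathrm{OPT}\ \ge\ \Big(\frac{L+1}{2L}-2\varepsilon\Big)\mathrm{OPT}.$$

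In particular, every fixed ratio above $2L/(L+1)$ is achievable in polynomial time.

*Proof:* Run the auction with $\alpha=1$, $d=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon A/n_r$. Then $\lambda=1/2$, $\mu\ge1-\varepsilon$ and $\eta n_r\le\varepsilon\,\mathrm{OPT}$. The bounds follow from Theorems 1 and 2 and from (3).

There are at most $n_r^{\kappa}$ coalitions, and each has at most $\big((L+1)(n_t+1)^L\big)^{\kappa}$ joint bids. As $\kappa$ is constant, a pass with exact enumeration takes polynomial time. By Theorem 1 there are at most $n_rn_t/\varepsilon+1$ passes. ■

The first inequality of the corollary is also useful for larger fixed $L$. For example, it gives a ratio arbitrarily close to $3/2$ whenever $\mathrm{TOP}\ge\mathrm{OPT}/3$. The next example shows that the analysis of this auction is tight as $d$ grows.

*Example 1:* Take one robot with budget $L$. There are $L$ tasks with consumption 1 and payoff 1, and one task with consumption $L$ and payoff

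$$b=\frac{\lambda(L-1)+\mu}{\alpha\mu}\le L.$$

The $L$ small tasks form an optimal assignment, with $\mathrm{OPT}=L$ and $\mathrm{TOP}=1$. Let the robot hold the large task as its anchor. Then $\Phi=\mu b$, and no bid has value above $\alpha\mu b$, so this is an $(\alpha,0)$-equilibrium. Its payoff $b$ is exactly $1+1/(\alpha d)$ times the right side of (6).

### D. Pairwise Auction for Larger Bundles

For $L\ge4$, the worst-case ratio $2L/(L+1)$ exceeds $e/(e-1)$. In this range we let several robots claim the same task, as in [15], [16], and let pairs of rivals move together.

Let $L\ge4$ and $\omega=1/(2L)\le1/8$. For $k\ge2$ put

$$g_k=\int_0^1(1-t)^{k-1}e^t\,dt.$$

This sequence is positive and decreasing. Integration by parts gives $g_2=e-2$ and $kg_k-g_{k+1}=1$, so $g_2-g_3=3-e$. Define

$$\gamma_k=\frac{g_k}{1+\omega}\ \ (k\ge2),\qquad \gamma_1=\gamma_2+1+\omega,\qquad \delta_k=\frac{\gamma_k}{1+\gamma_1},\qquad\rho=\delta_1.$$

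The sequence $(\delta_k)_{k\ge1}$ is positive and decreasing, and $1-\rho=1/(1+\gamma_1)$.

*Definition 4:* A *claim profile* $S$ gives each robot a bundle $S_i$, and the bundles may overlap. Each claimed task is assigned to a claimant with the highest payoff for it, called its *winner*. Let $F(S)$ be the payoff of this feasible assignment. For $z\ge0$, let $n_j(z)$ be the number of robots with $j\in S_i$ and $a_{ij}>z$. Define

$$\Psi(S)=\sum_j\int_0^\infty\ \sum_{k=1}^{n_j(z)}\delta_k\ dz.$$

The profile is at *pairwise $\eta$-equilibrium* if no single robot, and no pair of rivals, can raise $\Psi$ by more than $\eta$ by changing its claims.

In other words, $\Psi$ weights the $k$-th highest payoff among the claims on each task by $\delta_k$.

**Algorithm 2** Pairwise auction

1. Start with all claims empty.
2. While a robot or a pair of rivals can raise $\Psi$ by more than $\eta$, let it do so.
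3. Assign each claimed task to its winner.

For $k\ge1$ define

$$\ell_k=k\delta_k+\omega\binom k2(\delta_{k-1}-\delta_k),\qquad b_k=\delta_{k+1}+\omega(\delta_k-\delta_{k+1}),$$

where the second term of $\ell_1$ is taken to be 0.

*Lemma 3:* For all $k\ge1$, we have $\ell_k-b_k\le1-\rho$ and $\ell_k\le1$.

*Proof:* Let $c_k=(1+\gamma_1)(\ell_k-b_k)$. The first claim is that $c_k\le1$.

For $k=1$, we have $c_1=(1-\omega)(\gamma_1-\gamma_2)=1-\omega^2$.

For $k=2$,

$$c_2=\frac{1-(3-e)\omega}{1+\omega}+\omega(1+\omega).$$

This is at most 1 exactly when $(1+\omega)^2\le4-e$, which holds because $(9/8)^2<1.27<4-e$.

For $k\ge3$, the function $k(k-1)t(1-t)^{k-2}$ is a probability density on $[0,1]$ with mean $2/(k+1)\le1/2$. Since $e^t\le1+(e-1)t$ on this interval,

$$\binom k2(g_{k-1}-g_k)=\frac12\int_0^1k(k-1)t(1-t)^{k-2}e^t\,dt\le\frac{e+1}4<1.$$

Hence

$$c_k\le\frac{kg_k-g_{k+1}+\omega\binom k2(g_{k-1}-g_k)}{1+\omega}\le1.$$

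The second claim follows from the first, because $b_k\le\delta_k\le\rho$. ■

*Theorem 3:* In an $L$-bounded instance with $L\ge4$, every profile $S$ at pairwise $\eta$-equilibrium satisfies $F(S)\ge\rho\,\mathrm{OPT}-\eta n_r$. With $\eta=A/(500Ln_r)$, Algorithm 2 makes at most $500L^2n_r^2$ moves and has approximation ratio

$$1+\frac1{e-1+\frac1{8L}}\ <\ \frac e{e-1}.$$

*Proof:* Form a simple undirected graph $\Gamma$ on the robots as follows. For every $i$ and every claimed task $j\in O_i$, join $i$ to the winner of $j$, unless the winner is $i$ itself. Adjacent robots are rivals. Since $|O_i|\le L$ and $|S_i|\le L$, every degree is at most $2L$.

Consider the following weighted moves from $S$.

- For each edge of $\Gamma$, both endpoints replace their claims by their bundles in $O$. This move has weight $\omega$.
- Each robot $i$ alone replaces $S_i$ by $O_i$. This move has weight $1-\omega\deg(i)\ge0$.

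The moves involving any given robot have total weight 1, and all weights sum to at most $n_r$. Let $B_j(z)$ be the weighted sum of the changes that these moves cause in the integrand of $\Psi$ at $(j,z)$. The equilibrium condition gives

$$\sum_j\int_0^\infty B_j(z)\,dz\le\eta n_r. \tag{10}$$

Fix $j$ and $z$. Let $K=\{i:j\in S_i,\ a_{ij}>z\}$ and $k=|K|$. Call robot $o$ the *owner* if $j\in O_o$ and $a_{oj}>z$. There is at most one owner. We claim that

$$\mathbf 1[k\ge1]+B_j(z)\ \ge\ \rho\cdot\mathbf 1[\text{there is an owner}]. \tag{11}$$

If $k=0$, then $B_j(z)$ equals $\delta_1=\rho$ when there is an owner and 0 otherwise, so (11) holds.

Now let $k\ge1$. Lowering the count $n_j(z)$ by one changes the integrand by $-\delta_k$. Lowering it by two changes the integrand by $-2\delta_k-(\delta_{k-1}-\delta_k)$. The latter can happen only for an edge with both ends in $K$, and there are at most $\binom k2$ such edges. We distinguish three cases.

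(a) *There is no owner.* Each member of $K$ lowers the count when it moves, and no other robot affects the count. So $B_j(z)\ge-\ell_k\ge-1$ by Lemma 3.

(b) *The owner $o$ is not in $K$.* Then $o$ does not claim $j$. The winner of $j$ lies in $K$, so $\Gamma$ has at least one edge between $o$ and $K$. A move that involves $o$ and no member of $K$ changes the integrand by $\delta_{k+1}$. A move along an edge between $o$ and $K$ changes it by

$$0=\delta_{k+1}-\delta_k+(\delta_k-\delta_{k+1}),$$

which exceeds the sum of the two individual changes by $\delta_k-\delta_{k+1}\ge0$. Therefore

$$B_j(z)\ge\delta_{k+1}+\omega(\delta_k-\delta_{k+1})-\ell_k=b_k-\ell_k.$$

(c) *The owner is in $K$.* The owner still claims $j$ after moving, so only the other $k-1$ members of $K$ can lower the count. Hence $B_j(z)\ge\delta_k-\ell_k\ge b_k-\ell_k$.

In cases (b) and (c), Lemma 3 gives $1+B_j(z)\ge\rho$. This proves (11). Integrating (11) over $z$, summing over $j$ and using (10), we obtain $F(S)+\eta n_r\ge\rho\,\mathrm{OPT}$.

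Now take $\eta=A/(500Ln_r)$. The bound on the number of moves follows from $0\le\Psi\le n_rLA$. For the ratio, note that

$$\gamma_1=1+\omega+\frac{e-2}{1+\omega}\ \ge\ e-1+(3-e)\omega\ \ge\ e-1+\frac{0.1408}L.$$

Let $\bar\gamma=e-1+0.125/L$. The function $x/(1+x)$ is increasing, and its derivative is at least $1/2.76^2$ on $[0,1.76]$. Hence

$$\rho-\frac{\bar\gamma}{1+\bar\gamma}\ \ge\ \frac{0.0158}{2.76^2\,L}\ >\ \frac1{500L}.$$

Since $\eta n_r\le\mathrm{OPT}/(500L)$, we conclude that $(1+1/\bar\gamma)F(S)\ge\mathrm{OPT}$. ■

For fixed $L$, the best move of a pair can be found among at most $(n_t+1)^{2L}$ candidates, so Algorithm 2 runs in polynomial time.

For arbitrary $L$ and integer consumptions, it runs in pseudo-polynomial time. Indeed, $\Psi$ is a sum over tasks, and each task is claimed by neither, one or both robots of the pair. A dynamic program can therefore scan the tasks while recording, for each of the two robots, the budget used and the number of tasks claimed.

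### E. Distributed Implementation

The shared memory can be replaced by flooding, as in [1]. Assume that the communication network is connected and has diameter $\Delta$. Call the member of a coalition or pair with the smallest index its *leader*.

In an initial phase, the robots compute $A$ by flooding their own maxima. Each robot also sends its payoffs, consumptions and budget to the leaders of the groups to which it belongs. Unlike in [1], robots thus disclose their parameters to some other robots. These lie within distance $\kappa-1$ in the graph of rivals for Algorithm 1, and are direct rivals for Algorithm 2.

Every robot keeps a copy of the anchored assignment or claim profile. An iteration has three steps.

1. Each robot computes a bid for every group that it leads, and selects the bid that raises $\Phi$ (respectively $\Psi$) the most.
2. It floods this bid together with the increase, its own index and the iteration number.
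3. After receiving all $n_r$ messages, it applies the bid with the largest increase, breaking ties by index. If no increase exceeds $\eta$, it stops.

All robots apply the same bid, so by induction their copies agree. Each applied bid raises the potential by more than $\eta$, and at termination the bid computed for every group fails this test. The proofs of Theorems 1–3 use nothing else about the order of the bids, so their conclusions remain valid. Each iteration takes $\Delta$ rounds of communication.

## V. Numerical Values of the Guarantees

Table I evaluates Theorem 2 with $\alpha=1$, $\eta=0$ and the worst case $\mathrm{TOP}=\mathrm{OPT}/L$. The entries are proven upper bounds on the ratio, rounded up. We report no simulations.

TABLE I. APPROXIMATION RATIO AT EQUILIBRIUM

| | $d=1$ (as in [1]) | $d=2$ | $d=4$ | $d=9$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $L=2$ | 2 | 1.715 | 1.539 | 1.429 | 4/3 |
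| $L=3$ | 2 | 1.800 | 1.667 | 1.579 | 3/2 |

The coalitions required by the proof are large. For example, $\kappa=105$ when $L=2$ and $d=4$. Corollary 1 is therefore mainly a statement about polynomial-time approximability. Algorithm 2 uses only pairs, and its ratio is at most 1.572 for $L=4$ and 1.578 for $L=10$.

## VI. Summary

We studied MR-GAP on instances with an optimal assignment that gives each robot at most $L$ tasks. With joint bids and one anchor per robot, the factor $1+\alpha$ of [1] becomes $\alpha+1/d$ on the best task of every robot. For fixed $\varepsilon$, this gives deterministic distributed polynomial-time algorithms with ratio $4/3+\varepsilon$ for $L=2$ and $3/2+\varepsilon$ for $L=3$. For each $L\ge4$, a pairwise auction has ratio below $e/(e-1)$ by a term of order $1/L$. We leave open whether a ratio close to $3/2$ can be achieved without a bound on $L$.
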